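# Hidden Smoothness: Complexity Bounds for Adversarial Minimax Training via Restricted Strong Concavity and Stationary Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch adversarial training alternates parameter updates with an inner maximization over perturbations. For the method ScaLA, Zhang, Uma Naresh and He state that $O(\epsilon^{-2}\log(1/\epsilon))$ iterations bring the squared gradient of the Moreau envelope below $\epsilon$. They assume a loss that is smooth and Lipschitz in the parameters, and an inner problem with restricted condition number $\kappa<2$ on a possibly non-convex set. The mixed derivative is not bounded. We ask how far this guarantee can be improved.

We first show that no dimension-free guarantee is possible without a further hypothesis. We then restore the one used in the inner-loop analysis that ScaLA cites: the inner gradient vanishes at the maximizer. Under it, the max function has a Hölder gradient, and we find the sharp exponent $\nu=\nu(\kappa)$. For $1<\kappa<2$ this gives a method with $\tilde O(\epsilon^{-1-(1-\nu)/(1+3\nu)})$ large-batch iterations, and the exponent is below $1.165$. Conversely, in high dimension every deterministic first-order method needs $\Omega(\epsilon^{-1-(1-\nu)/(2+2\nu)})$ queries, even when inner maximization is free. The inner condition number therefore enters the exponent of $\epsilon$. The two exponents do not coincide, but for $\kappa<2$ they differ by less than $0.024$.

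## 1. Introduction

Data parallelism makes large batches cheap, so training time is largely set by the number of sequential steps. ScaLA (Zhang et al., 2022) combines large batches with adversarial noise to adapt pre-trained language models. It treats training as the sequential game
$$\min_x g(x),\qquad g(x)=\max_{y\in\mathbb Y}f(x,y),$$
and calls $x$ stationary to accuracy $\epsilon$ when the *squared* gradient of the Moreau envelope of $g$ is at most $\epsilon$. Its final result, Theorem D.5, assumes an inner restricted condition number $\kappa<2$. It states a bound of $O(\epsilon^{-2})$ outer steps, each with $O(\log(1/\epsilon))$ steps of projected gradient ascent (PGA).

There is reason to expect the exponent 2 to be optimal. The assumptions put no bound on $\nabla^2_{xy}f$, so the usual proof that $g$ is smooth is unavailable. One is left with a weakly convex Lipschitz function, and for that class $\epsilon^{-2}$ cannot be improved (Li & Pan, 2026). However, ScaLA uses $\kappa$ only to count inner steps. We show that it also constrains $g$.

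Throughout, $f$ is smooth and Lipschitz in $x$. Our contributions are as follows. (1) We show that the stated hypotheses admit no dimension-free algorithm, and we add the hypothesis that inner maximizers are stationary. The remaining results assume it. (2) We prove that $\nabla g$ is Hölder continuous and determine the best uniform exponent for every $\kappa>1$. (3) For $1<\kappa<2$, we reduce the iteration exponent from 2 to less than $1.165$ by changing the outer update. (4) We prove a high-dimensional lower bound for all deterministic first-order methods. Its exponent exceeds 1 for every $\kappa>1$ and is within $0.024$ of the upper bound for $\kappa<2$.

## 2. Background and Related Work

The $O(\epsilon^{-2})$ rate for weakly convex minimization is due to Davis & Drusvyatskiy (2019), and Jin et al. (2020) obtain it with an approximate max oracle. Li & Pan (2026) prove a matching lower bound, even for exact oracles and randomized methods. Liu (2026) extends it to parallel queries. These lower bounds impose no inner condition number, which is why our method can be faster.

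In nonconvex–strongly-concave optimization, one usually assumes that the full gradient of $f$ is Lipschitz. Then $g$ is smooth, and the exact-gradient complexity is $\epsilon^{-1}$ times a function of a condition number (Lin et al., 2020; Li et al., 2021; Zhang et al., 2021). Our $\kappa$, like ScaLA's, involves only curvature in $y$. Our lower bound rules out a rate of that form for deterministic methods in this setting.

Our regularity theorem passes through the symmetry coefficient of a Bregman divergence (Bauschke et al., 2017; Kindermann, 2018). Nilsson & Giselsson (2025) study this coefficient for powers of the Euclidean norm, and our function $K$ is its reciprocal. That approximate symmetry, in the form of the engulfing property, implies some Hölder exponent is known from Monge–Ampère theory (Caffarelli, 1991; Forzani & Maldonado, 2004). Comparisons with the Mazur map up to unspecified constants are standard for the $p$-Laplacian (Diening & Ettwein, 2008). We need sharp forms of both facts and prove them here.

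The algorithm uses known components: proximal stages (Davis & Grimmer, 2019), stochastic acceleration (Lan, 2012), and the treatment of Hölder gradients as inexact smooth oracles (Devolder et al., 2014). The lower bound adapts the chain and resisting oracle of Carmon et al. (2020), with paths inserted between links as in Li et al. (2021). The new elements are the passage from $\kappa$ to regularity of $g$, and an inner problem that attains the extremal regularity.

## 3. Challenges and Motivation

**Assumptions.** Let $f:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be differentiable, and let $\mathbb Y\subseteq\mathbb R^d$ be closed, nonempty and known to the algorithm. We use one parameter group and Euclidean norms throughout, including for the gradient bound.

* **(A1)** For each $y\in\mathbb Y$, the map $\nabla_xf(\cdot,y)$ is $\alpha$-Lipschitz and has norm at most $G$. Also $g(0)-\inf g\le D$.
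* **(A2)** There are $0<\mathcal C<\mathcal S$, with $\kappa=\mathcal S/\mathcal C$, such that for all $x$ and all $y,y'\in\mathbb Y$,
$$\tfrac{\mathcal C}2\|y-y'\|^2\le f(x,y')+\langle\nabla_yf(x,y'),y-y'\rangle-f(x,y)\le\tfrac{\mathcal S}2\|y-y'\|^2 .$$
* **(A3)** For each $x$ there is $y^*(x)\in\mathbb Y$ with $\nabla_yf(x,y^*(x))=0$.

Condition (A2) is the hypothesis of ScaLA's Lemma D.4, with the sign appropriate to maximization. Together, (A2) and (A3) make $y^*(x)$ the unique maximizer and give
$$\tfrac{\mathcal C}2\|y-y^*(x)\|^2\le g(x)-f(x,y)\le\tfrac{\mathcal S}2\|y-y^*(x)\|^2\qquad(y\in\mathbb Y).\tag{1}$$

By (A1), $g$ is $G$-Lipschitz and $g+\frac\alpha2\|\cdot\|^2$ is convex. The envelope $g_{1/2\alpha}(x)=\min_z\{g(z)+\alpha\|z-x\|^2\}$ has gradient $2\alpha(x-\hat x)$, where $\hat x$ is the minimizer. We call $x$ *$\epsilon$-stationary* if $\|\nabla g_{1/2\alpha}(x)\|^2\le\epsilon$. A *query* returns $f$ and $\nabla f$ at any point $(x,y)$.

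**Tractability analysis.** ScaLA takes its inner-loop guarantee from Jain & Kar (2017), whose analysis assumes a vanishing gradient at the optimum. This is (A3), and ScaLA's statement omits it. It cannot be omitted, and the threshold 2 cannot be raised.

**Proposition 3.1** (Proof in Appendix A). *Consider either (i) instances satisfying (A1)–(A2) with a fixed $\kappa>1$, or (ii) instances satisfying (A1)–(A3) with a fixed $\kappa>2$. There is $\epsilon_0=\epsilon_0(\kappa)>0$ with the following property. For every $d\ge2$ and every randomized algorithm making at most $d/2$ queries, there is an instance with $n=1$, $\alpha=G=1$ and $D=2$ on which the output has $\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\ge\epsilon_0$.*

**Curvature analysis.** By (1), playing $y^*(x)$ at $x'$ costs the adversary about as much as playing $y^*(x')$ at $x$. At a kink of $g$ these two costs can be arbitrarily unequal, so kinks are excluded. To quantify this, define
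$$K(\nu)=\max_{0\le\lambda\le1}\frac{1+(1+\nu)\lambda^\nu+\nu\lambda^{1+\nu}}{\nu+(1+\nu)\lambda+\lambda^{1+\nu}},\qquad 0<\nu\le1.\tag{2}$$
Appendix C shows that $K$ decreases strictly and continuously from $\infty$ to $1$. Let $\nu=\nu(\kappa)\in(0,1)$ solve $K(\nu)=\kappa$.

**Theorem 3.2** (Sharp regularity; Proof in Appendices C and E). *Assume (A1)–(A3), with any $\kappa>1$. Then $g$ is differentiable, and for all $x,x'$,*
$$|g(x')-g(x)-\langle\nabla g(x),x'-x\rangle|\le H\|x'-x\|^{1+\nu},\qquad\|\nabla g(x')-\nabla g(x)\|\le6H\|x'-x\|^\nu,$$
*where $H=c_\kappa G^{1-\nu}\alpha^\nu$ and $c_\kappa$ depends only on $\kappa$. For every $\nu'>\nu$, the $\nu'$-Hölder constant of $\nabla g$ is unbounded over instances with the same $\alpha,G,D,\kappa$, already for $n=1$.*

## 4. The Proposed Method

Theorem 3.2 makes acceleration possible. We replace the layer-wise normalized update by accelerated steps on proximal subproblems. As in ScaLA's analysis, inner gradients are exact. A fresh batch of size $b$ gives an unbiased estimate $\widehat\nabla_xf$ with variance at most $\sigma^2/b$. We are given $y_0\in\mathbb Y$ and a bound $\Delta_0\ge g(0)-f(0,y_0)$. Below, $\Pi_{\mathbb Y}$ returns any nearest point of $\mathbb Y$.

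**Algorithm 1.** *Input:* integers $J,k,b,\mathcal T$. Set $c_1=0$, $\theta_i=2/(i+1)$ and $\eta_i=4i/(\alpha k^2)$.

For each stage $j=1,\dots,J$, set $x_0=z_0=c_j$ and repeat the following for $i=1,\dots,k$:

1. Set $w_i=(1-\theta_i)x_{i-1}+\theta_iz_{i-1}$.
2. From $y_0$, take $\mathcal T$ steps $y\leftarrow\Pi_{\mathbb Y}(y+\nabla_yf(w_i,y)/\mathcal S)$. Call the result $\hat y_i$.
3. Set $\hat s_i=\widehat\nabla_xf(w_i,\hat y_i)+2\alpha(w_i-c_j)$.
4. Let $z_i$ be the projection of $z_{i-1}-\eta_i\hat s_i$ onto the ball of radius $G/\alpha$ about $c_j$.
5. Set $x_i=(1-\theta_i)x_{i-1}+\theta_iz_i$.

End the stage with $c_{j+1}=x_k$. *Output:* $\bar x$, drawn uniformly from $c_1,\dots,c_J$.

**Theorem 4.1** (Complexity of Algorithm 1; Proof in Appendix D). *Assume (A1)–(A3), $1<\kappa<2$ and $0<\epsilon\le\min\{G^2,\alpha D\}$. With the hyperparameters of Appendix B, Algorithm 1 achieves $\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le\epsilon$ in*
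$$T=Jk=O_\kappa\!\left(\frac{\alpha D}{\epsilon}\Big(\frac{G^2}{\epsilon}\Big)^{\frac{1-\nu}{1+3\nu}}\right)$$
*outer steps. Each uses $O_\kappa\big(\log(2+(G^2+\alpha D+\alpha\Delta_0)/\epsilon)\big)$ PGA steps. The total number of samples is $T+O(\alpha D\sigma^2/\epsilon^2)$.*

When $\sigma=0$, the queries are deterministic and at least one of the queried points $c_j$ is $\epsilon$-stationary.

## 5. Evaluation

We compare Algorithm 1 with every deterministic first-order method. The competitor gets a stronger oracle, which also returns $y^*(x)$, $g(x)$ and $\nabla g(x)$. Its output counts as a query.

**Theorem 5.1** (Lower bound; Proof in Appendix E). *There is an absolute constant $c>0$ such that the following holds. Let $\kappa>1$, $\alpha D\le G^2$ and $0<\epsilon\le c\alpha D$. There are an integer*
$$T\ge c\,\frac{\alpha D}{\epsilon}\Big(\frac{G^2}{\epsilon}\Big)^{\frac{1-\nu}{2+2\nu}}$$
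*and a compact set $\mathbb Y\subset\mathbb R^{4T}$ such that, for every deterministic algorithm, some $f$ on $\mathbb R^{2T}\times\mathbb R^{4T}$ satisfies (A1)–(A3) and has no $\epsilon$-stationary point among the algorithm's first $T$ queries.*

**Table 1.** Exponent of $1/\epsilon$ in the iteration count under (A1)–(A3), rounded.

| $\kappa$ | $\nu(\kappa)$ | Lower bound | Algorithm 1 | Stated for ScaLA |
|---|---|---|---|---|
| 1.1 | 0.924 | 1.020 | 1.020 | 2 |
| 1.25 | 0.830 | 1.046 | 1.049 | 2 |
| 1.5 | 0.713 | 1.084 | 1.091 | 2 |
| $\uparrow2$ | 0.561 | 1.141 | 1.164 | 2 |

**Remaining gap.** Taking $\lambda=0.04$ in (2) gives $K(0.56)>2.004$, so $\nu>0.56$ whenever $\kappa<2$. The upper exponent is therefore below $1.165$, and it exceeds the lower one by
$$\frac{(1-\nu)^2}{2(1+\nu)(1+3\nu)}<0.024 .$$
The amounts by which the two exponents exceed 1 have ratio $(2+2\nu)/(1+3\nu)$, which tends to 1 as $\kappa\downarrow1$.

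## 6. Conclusions and Future Directions

ScaLA's oracle-free guarantee needs an additional hypothesis. With stationary inner maximizers and $1<\kappa<2$, its rate can be improved polynomially, but no deterministic method attains the smooth rate $\epsilon^{-1}$ in all dimensions. We determine the regularity exponent exactly. The complexity exponent is determined only up to the gap above, and extending Theorem 5.1 to randomized methods remains open. Our results concern ScaLA's theoretical model. We do not claim that the KL regularizer in its experiments satisfies (A2) or (A3).

## A. Tractability Analysis

*Proof of Proposition 3.1.* Let $\mathbb Y=\{e_1,\dots,e_d\}$. Let $\zeta_m$ be a smooth function that equals 1 near $e_m$ and is supported within distance $1/2$ of it. These supports are disjoint. For $\tau\in\{0,1\}$, put
$$f(x,y)=-\|y\|^2+\zeta_m(y)\big[\Delta(x)+\tau(\|y\|^2-1)\big].$$
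Distinct $y,y'\in\mathbb Y$ have $\frac12\|y-y'\|^2=1$. The middle term of (A2) equals $2-\Delta(x)$ if $y=e_m$, equals $\Delta(x)+2(1-\tau)$ if $y'=e_m$, and equals 2 otherwise.

In case (i), take $\tau=0$ and $\Delta(x)=\eta(2+\sin(x+\phi))$. These values then lie in $[2-3\eta,2+3\eta]$. In case (ii), take $\tau=1$ and $\Delta(x)=1+\eta\sin(x+\phi)$. They then lie in $[1-\eta,2]$, and (A3) holds at $e_m$. For small $\eta=\eta(\kappa)>0$, the required assumptions hold in both cases, and $g(x)$ is $\eta\sin(x+\phi)$ plus a constant.

Draw $m\in[d]$ and $\phi\in[0,2\pi)$ uniformly and independently. Fix the algorithm's seed and run it on $-\|y\|^2$. Its queries meet at most $d/2$ of the supports. For every other $m$, the run on $f$ is identical, whatever $\phi$ is.

The expected squared envelope gradient is therefore at least half the mean, over one period, of the squared derivative of the envelope of $\eta\sin$. This envelope is nonconstant, since it has the same minimizers as $\eta\sin$. So that number is positive, and we take it as $\epsilon_0$. Some pair $(m,\phi)$ attains at least the average. ∎

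## B. Hyperparameters

For a sufficiently large constant $C_\kappa$, set
$$J=\Big\lceil\frac{48\alpha D}{\epsilon}\Big\rceil,\qquad k=\Big\lceil C_\kappa\Big(\frac{G^2}\epsilon\Big)^{\frac{1-\nu}{1+3\nu}}\Big\rceil,\qquad b=1+\Big\lfloor\frac{192\sigma^2}{k\epsilon}\Big\rfloor,$$
$$\delta=\frac{\epsilon}{192\alpha k},\qquad\mathcal T=\Big\lceil\frac1{2-\kappa}\log\frac{\Delta_0+2JG^2/\alpha}{\delta}\Big\rceil .$$

## C. Curvature Analysis

Write $B_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$. We start with two lemmas, in which $\nu\in(0,1)$ is arbitrary.

**Lemma C.1.** *Let $h(z)=\|z\|^{1+\nu}/(1+\nu)$ and $M(z)=\|z\|^{(\nu-1)/2}z$, with $M(0)=0$. There is $c_\nu>0$ such that, in every dimension,*
$$c_\nu\|M(a)-M(b)\|^2\le B_h(a,b)\le c_\nu K(\nu)\|M(a)-M(b)\|^2 .$$
*Moreover, the maximum in (2) is attained at some $\lambda\in(0,1)$.*

*Proof.* For fixed $\|a\|$ and $\|b\|$, all three expressions are affine in $\langle a,b\rangle$. It thus suffices to treat collinear vectors. By homogeneity and continuity, take $\|a\|=e^{\omega/2}$ and $\|b\|=e^{-\omega/2}$. Put $m=(1+\nu)/2$ and $s=1-m<m$. Then
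$$R_\pm(\omega):=\frac{B_h(a,b)}{\frac12\|M(a)-M(b)\|^2}=\frac{\cosh m\omega+\frac sm\sinh m\omega\pm e^{s\omega}}{\cosh m\omega\pm1},$$
where the upper sign is for opposite directions. The singularity of $R_-$ at 0 is removable. Both functions tend to $1-s/m$ at $-\infty$ and to $1+s/m$ at $+\infty$. Differentiating gives
$$R_\pm'(\omega)=\pm\frac{1+e^{s\omega}}{\cosh m\omega\pm1}\Big[s-m\tanh\tfrac{s\omega}2\,\big(\tanh\tfrac{m\omega}2\big)^{\pm1}\Big].$$

Since $\tanh(u)/u$ decreases for $u>0$, the function $R_-$ is nondecreasing and stays between its limits. Let $\omega_0>0$ be the unique solution of $m\tanh\frac{s\omega}2\tanh\frac{m\omega}2=s$. The function $R_+$ increases on $[-\omega_0,\omega_0]$ and decreases on each side of this interval. All values of both functions therefore lie in $[R_+(-\omega_0),R_+(\omega_0)]$. The left endpoint is positive by strict convexity of $h$.

For $\omega\ge0$, the ratio $R_+(\omega)/R_+(-\omega)=B_h(a,b)/B_h(b,a)$ is the quotient in (2) at $\lambda=e^{-\omega}$. It is largest at $\omega_0$. Hence $K(\nu)=R_+(\omega_0)/R_+(-\omega_0)$, and we take $c_\nu=R_+(-\omega_0)/2$. ∎

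From now on, $\lambda$ denotes this maximizer.

**Lemma C.2.** *Let $\psi:\mathbb R\to\mathbb R$ be odd and nondecreasing. Put $\varphi(t)=\int_0^t\psi$ and $B(a,b)=\varphi(a)-\varphi(b)-\psi(b)(a-b)$. If $B(a,b)\le K(\nu)B(b,a)$ for all $a,b$, then*
$$\psi(t)\le\lambda^{-\nu}(t/\ell)^\nu\,\psi(\ell)\qquad(0<t\le\ell).$$

*Proof.* Write $K=K(\nu)$. The hypothesis at $(a,b)=(t,-\lambda t)$ rearranges to
$$\psi(t)\ge\frac{\psi(\lambda t)}K+\frac{K+1}{K(1+\lambda)}\int_\lambda^1\psi(ut)\,du .$$
By the choice of $\lambda$, the function $t^\nu$ gives equality. So an atom of mass $\lambda^\nu/K$ at $\lambda$, together with the density $\frac{K+1}{K(1+\lambda)}u^\nu$ on $[\lambda,1]$, is a probability law. If $U$ has this law, then $q(t)=\psi(t)/t^\nu$ satisfies $q(t)\ge\mathbb E\,q(Ut)$ for all $t>0$.

Let $U_1,U_2,\dots$ be independent copies of $U$ and put $X_i=\ell U_1\cdots U_i$. Then $q(X_i)$ is a nonnegative supermartingale. Stop at the first $i\ge0$ with $X_i\le t/\lambda$. This time is almost surely finite, and the stopped point lies in $[t,t/\lambda]$. On that interval $q\ge\lambda^\nu q(t)$, because $\psi$ is nondecreasing. Optional stopping gives $q(\ell)\ge\lambda^\nu q(t)$. ∎

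**The exponent is well defined.** By (2), $K$ is continuous, $K(1)=1$ and $K(\nu)\ge1/\nu$. Suppose $\nu'<\nu<1$ and $K(\nu')\le K(\nu)$. By Lemma C.1, Lemma C.2 would apply to $\psi(t)=\operatorname{sign}(t)|t|^{\nu'}$. It would give $t^{\nu'}=O(t^\nu)$ as $t\downarrow0$, which is false. So $K$ is strictly decreasing.

*Proof of the bounds in Theorem 3.2.* Put $p(x)=\nabla_xf(x,y^*(x))$ and $t=\|x'-x\|$. Define
$$E(x',x)=g(x')-f(x',y^*(x)),\qquad B(x',x)=g(x')-g(x)-\langle p(x),x'-x\rangle .$$
By (1), $0\le E(x',x)\le\kappa E(x,x')$. By (A1), $|B(x',x)-E(x',x)|\le\alpha t^2/2$.

Let $\beta=\alpha(\kappa+1)/(\kappa-1)$, so that $\beta+\alpha=\kappa(\beta-\alpha)$, and let $\tilde B=B+\beta t^2/2$. Then
$$0\le\tilde B(x',x)\le\kappa\big[E(x,x')+\tfrac{\beta-\alpha}2t^2\big]\le\kappa\tilde B(x,x').$$
Thus $F=g+\frac\beta2\|\cdot\|^2$ is convex, with subgradient $p(x)+\beta x$ and Bregman divergence $\tilde B$.

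Fix $x$ and a unit vector $v$, and set
$$\varphi(t)=F(x+tv)+F(x-tv)-2F(x),\qquad\psi(t)=\langle p(x+tv)-p(x-tv),v\rangle+2\beta t .$$
Here $\psi$ is an odd subgradient selection of the convex function $\varphi$. The associated divergence at $(a,b)$ is $\tilde B(x+av,x+bv)+\tilde B(x-av,x-bv)$, so Lemma C.2 applies.

Take $\ell=G/\beta$, for which $\psi(\ell)\le4G$, and put $H=4G(\lambda\ell)^{-\nu}$. For $0<t\le\ell$,
$$-Ht^{1+\nu}\le-\tfrac\beta2t^2\le B(x+tv,x)\le\varphi(t)\le t\psi(t)\le Ht^{1+\nu}.$$
For $t\ge\ell$, we have $|B(x+tv,x)|\le2Gt\le Ht^{1+\nu}$. This proves the first bound and shows that $\nabla g=p$.

For the second bound, use the identity
$$\langle p(x)-p(x'),u\rangle=B(x'+u,x')-B(x'+u,x)+B(x',x).$$
For every $u$ with $\|u\|=\|x'-x\|=t$, the right side is at most $6Ht^{1+\nu}$. ∎

## D. Convergence Analysis

*Proof of Theorem 4.1.*

**Inner maximization.** We recall the argument of Jain & Kar (2017). A PGA step $y^+$ maximizes $\langle\nabla_yf(w,y),\cdot-y\rangle-\frac{\mathcal S}2\|\cdot-y\|^2$ over $\mathbb Y$. Comparing with $y^*=y^*(w)$ and using both sides of (A2),
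$$f(w,y^+)\ge f(w,y)+\langle\nabla_yf(w,y),y^*-y\rangle-\tfrac{\mathcal S}2\|y^*-y\|^2\ge g(w)-\tfrac{\mathcal S-\mathcal C}2\|y^*-y\|^2 .$$
By (1), each step multiplies the gap by at most $\kappa-1\le e^{-(2-\kappa)}$. Every $w_i$ has norm at most $JG/\alpha$, so the initial gap is at most $\Delta_0+2JG^2/\alpha$. Hence $f(w_i,\hat y_i)\ge g(w_i)-\delta$.

**An inexact smooth model.** Fix a stage with center $c$. Let $\Phi=g+\alpha\|\cdot-c\|^2$, with minimizer $\hat c$. Put $p_i=\nabla_xf(w_i,\hat y_i)$ and $s_i=p_i+2\alpha(w_i-c)$.

With $L_0=H^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$, we have $Ht^{1+\nu}\le\delta+L_0t^2$ for all $t\ge0$. So (A1) and Theorem 3.2 give, for every $u$,
$$\langle p_i,u\rangle-\delta-\tfrac\alpha2\|u\|^2\le g(w_i+u)-g(w_i)\le\langle\nabla g(w_i),u\rangle+\delta+L_0\|u\|^2 .$$
Applying this to $-u$ yields $\langle\nabla g(w_i)-p_i,u\rangle\le2\delta+(L_0+\alpha/2)\|u\|^2$. Therefore
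$$-\delta\le\Phi(w_i+u)-\Phi(w_i)-\langle s_i,u\rangle\le3\delta+\tfrac L2\|u\|^2\tag{3}$$
whenever $L\ge4L_0+3\alpha$. Since $L_0=O_\kappa\big(\alpha(G^2k/\epsilon)^{(1-\nu)/(1+\nu)}\big)$, the choice of $k$ allows $L=\alpha k^2/16$.

**One stage.** Let $\Lambda_i=\eta_1+\dots+\eta_i=i(i+1)/(8L)$ and $d_i=z_i-z_{i-1}$. Then $\theta_i=\eta_i/\Lambda_i$, $x_i-w_i=\theta_id_i$ and $L\Lambda_i\theta_i^2\le1/2$. Apply the upper bound in (3) at $x_i$, and the lower bound at $x_{i-1}$ and $\hat c$:
$$\Lambda_i\Phi(x_i)\le\Lambda_{i-1}\Phi(x_{i-1})+\eta_i\Phi(\hat c)+\eta_i\langle s_i,z_i-\hat c\rangle+\tfrac14\|d_i\|^2+4\delta\Lambda_i .$$
Since $\|\hat c-c\|\le G/(2\alpha)$, the projection step gives
$$\eta_i\langle\hat s_i,z_i-\hat c\rangle\le\tfrac12\|z_{i-1}-\hat c\|^2-\tfrac12\|z_i-\hat c\|^2-\tfrac12\|d_i\|^2 .$$
The noise $\xi_i=\hat s_i-s_i$ satisfies
$$-\eta_i\langle\xi_i,z_i-\hat c\rangle\le-\eta_i\langle\xi_i,z_{i-1}-\hat c\rangle+\eta_i^2\|\xi_i\|^2+\tfrac14\|d_i\|^2,$$
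and the first term on the right has conditional mean zero.

Add these inequalities, sum over $i$ and divide by $\Lambda_k$. Using $1/(2\Lambda_k)\le\alpha/4$ and $\sum_i\eta_i^2\le\eta_k\Lambda_k$, we obtain
$$\mathbb E[\Phi(x_k)\mid c]\le\Phi(\hat c)+\frac\alpha4\|c-\hat c\|^2+4k\delta+\frac{4\sigma^2}{\alpha kb}.$$

**All stages.** Strong convexity gives $\Phi(\hat c)\le g(c)-\frac\alpha2\|c-\hat c\|^2$. Also $g(x_k)\le\Phi(x_k)$ and $\|\nabla g_{1/2\alpha}(c)\|=2\alpha\|c-\hat c\|$. Summing over the stages,
$$\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2\le\frac{16\alpha D}J+64\alpha k\delta+\frac{64\sigma^2}{kb}\le\epsilon .$$
The number of samples is $Jkb\le Jk+192J\sigma^2/\epsilon$. ∎

## E. Lower Bound Analysis

We build an inner problem of extremal regularity and then use it to couple the coordinates of a chain. The letters $J$ and $k$ are redefined in this appendix.

**The inner problem.** Fix $\rho_0\in(0,1]$ and a dimension $N$. Take $h,M,c_\nu$ from Lemma C.1 with $\nu=\nu(\kappa)$, and let $h^*$ be the convex conjugate of $h$. Define
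$$\mu=\rho_0^{1-\nu},\qquad\Omega(p)=h^*(p)+\tfrac\mu2\|p\|^2,\qquad\Psi(p)=\sqrt{2c_\nu}\,M(\nabla h^*(p)),$$
$$\mathbb Y=\{(\sqrt\mu\,p,\Psi(p)):p\in\mathbb R^N,\ \|p\|\le1\}.$$
For any $y=(y^{(1)},y^{(2)})\in\mathbb R^{2N}$, let $p(y)=y^{(1)}/\sqrt\mu$. For $z\in\mathbb R^N$, put
$$\Gamma(z,y)=\frac{\langle z,p(y)\rangle}{\sqrt{1+\|z\|^2}}-\Omega(p(y))+\sqrt{1+\|z\|^2}.$$
The block $y^{(2)}$ does not enter $\Gamma$. Its role is to make squared distances in $\mathbb Y$ track the divergence of $\Omega$.

**Lemma E.1.**

1. *$\Gamma$ satisfies (A2) with $\mathcal C=1$ and $\mathcal S=\kappa$. It satisfies (A3), with $p(y^*(z))$ a multiple of $z$.*
2. *For $y\in\mathbb Y$, the map $\nabla_z\Gamma(\cdot,y)$ is bounded and Lipschitz with absolute constants.*
3. *$\max_{y\in\mathbb Y}\Gamma(z,y)=W(\|z\|)$, where $W$ is nondecreasing, $W'(0)=0$, and $W'(\rho)\ge\rho_0^\nu/9$ for $\rho\ge\rho_0$.*

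*Proof.* Since $p(y)$ is linear, the middle term of (A2) is $B_{h^*}(p,p')+\frac\mu2\|p-p'\|^2$, where $p=p(y)$ and $p'=p(y')$. By duality, $B_{h^*}(p,p')=B_h(\nabla h^*(p'),\nabla h^*(p))$. Lemma C.1 places this between $1$ and $\kappa$ times $\frac12\|\Psi(p)-\Psi(p')\|^2$, which proves (A2).

We have $\nabla\Omega(p)=(\|p\|^{1/\nu-1}+\mu)p$. So $\nabla_y\Gamma$ vanishes when $p$ points along $z$ and has the length $\pi\ge0$ that solves
$$\pi^{1/\nu}+\mu\pi=\rho/\sqrt{1+\rho^2},\qquad\rho=\|z\|.$$
Since $\pi<1$, this proves (A3).

Part 2 holds because $z/\sqrt{1+\|z\|^2}$ is the gradient of $\sqrt{1+\|z\|^2}$, whose first three derivatives have operator norms bounded by absolute constants.

For part 3, the maximum depends only on $\rho$, and the envelope theorem gives
$$W'(\rho)=\pi(1+\rho^2)^{-3/2}+\rho(1+\rho^2)^{-1/2}.$$
For $\rho\ge1$, the second term is at least $1/\sqrt2$. For $\rho_0\le\rho\le1$, the right side of the equation for $\pi$ is at least $\rho_0/\sqrt2$, while its left side at $\rho_0^\nu/3$ is at most $2\rho_0/3$. Hence $\pi\ge\rho_0^\nu/3$, and the first term is at least $\rho_0^\nu/9$. ∎

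*Proof of sharpness in Theorem 3.2.* Take $N=1$ and $f=\Gamma$. Then $g$ is minimized at 0, and $g'(\rho_0)-g'(0)\ge\rho_0^\nu/9$. Let $\rho_0\downarrow0$. The constants in (A1) are absolute, and the rescaling (5) below gives any prescribed $\alpha$ and $G$. ∎

**The chain.** Let $a\in(0,1]$, and let $J\ge1$ be an integer with $a^2J\le1$. Set
$$k=\lfloor a^{-(1-\nu)/(1+\nu)}\rfloor,\qquad\rho_0=a/k,\qquad T=J(k+1).$$
Split $x\in\mathbb R^T$ into consecutive blocks $(x_{j,0},\dots,x_{j,k})$ for $j\in[J]$. Write $u_j=x_{j,0}$ and $v_j=x_{j,k}$, and let $v_0=a$ be a constant. Obtain $\tilde x$ from $x$ by dividing the two end coordinates of each block by $\sqrt k$. Define
$$(Ax)_{j,i}=\tilde x_{j,i-1}-\tilde x_{j,i}\qquad(j\in[J],\ i\in[k]),$$
so that $\|A\|\le2$.

Fix a smooth nondecreasing $\Theta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\Xi=1+\tanh$, and put
$$V(x)=a^2\sum_{j=1}^J\Big[\Theta\big(-\tfrac{v_{j-1}}a\big)\,\Xi\big(-\tfrac{u_j}a\big)-\Theta\big(\tfrac{v_{j-1}}a\big)\,\Xi\big(\tfrac{u_j}a\big)\Big],\qquad\bar g(x)=W(\|Ax\|)+V(x).$$
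Every partial derivative of $V$ is nonpositive. The summands use disjoint variables, so $\nabla V$ has an absolute Lipschitz constant and norm $O(a\sqrt J)=O(1)$. Since $V(0)\le0$ and $V\ge-2a^2J$, we have $\bar g(0)-\inf\bar g\le2a^2J$.

**Lemma E.2.** *If $|v_J|<a$, then $\|\nabla\bar g(x)\|\ge a/36$.*

*Proof.* Let $P$ be the gradient of $W(\|\cdot\|)$ at $Ax$. Let $\gamma=\|\nabla\bar g(x)\|$, and let $\gamma_j$ be the norm of the $j$th block of $\nabla\bar g(x)$. The entries of that block are
$$\frac{P_{j,1}}{\sqrt k}+\partial_{u_j}V,\qquad P_{j,i+1}-P_{j,i}\quad(0<i<k),\qquad-\frac{P_{j,k}}{\sqrt k}+\partial_{v_j}V .$$
Take the inner product with $(1,k^{-1/2},\dots,k^{-1/2},1)$, which has norm at most $\sqrt3$. The terms in $P$ cancel. The two partial derivatives of $V$ have the same sign, so
$$|\partial_{u_j}V|\le\sqrt3\,\gamma_j .\tag{4}$$
Thus $|P_{j,1}|\le(1+\sqrt3)\sqrt k\,\gamma_j$. Summing the middle entries gives $|P_{j,i}|\le4\sqrt k\,\gamma_j$ for all $i$, and hence $\|P\|\le4k\gamma$.

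If $\|Ax\|\ge\rho_0$, Lemma E.1 gives
$$\gamma\ge\frac{\rho_0^\nu}{36k}=\frac{a^\nu}{36k^{1+\nu}}\ge\frac a{36}.$$
Otherwise $|u_j-v_j|=\sqrt k\,|\sum_i(Ax)_{j,i}|\le k\rho_0=a$ for every $j$. Take the least $j\ge1$ with $|v_j|<a$. Then $|v_{j-1}|\ge a$ and $|u_j|\le2a$, so $|\partial_{u_j}V|\ge a\operatorname{sech}^2(2)\ge a/15$. Now (4) gives $\gamma\ge a/36$. ∎

*Proof of Theorem 5.1.* Take $N=2T$. For matrices $U\in\mathbb R^{N\times T}$ and $Q\in\mathbb R^{N\times Jk}$ with orthonormal columns, define
$$f_{U,Q}(x,y)=\Gamma(QAU^\top x,y)+V(U^\top x).$$
The set $\mathbb Y$ does not depend on $U$ or $Q$. By Lemma E.1, this function satisfies (A2) and (A3), and its max function is $\bar g(U^\top x)$. For $y\in\mathbb Y$, its $x$-gradient is bounded and Lipschitz with an absolute constant $c_0\ge1$.

**Information per query.** Give the coordinates of $\mathbb R^T$ the levels $1,\dots,T$ in order. Give row $(j,i)$ of $A$ the level of $x_{j,i}$, and label the columns of $U$ and $Q$ accordingly. A row of level $t$ involves only the coordinates of levels $t-1$ and $t$.

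Suppose that $x$ is orthogonal to the columns of $U$ of level at least $t$, and that $p(y)$ is orthogonal to those of $Q$. We claim that the reply at $(x,y)$ depends only on columns of level at most $t$.

The vector $z=AU^\top x$ is supported on levels at most $t$. So those columns determine $Qz$, and with it $f$, $\nabla_yf$, $y^*(x)$ and $g(x)$. Next,
$$\nabla_xf=U\big[A^\top Q^\top\nabla_z\Gamma(Qz,y)+\nabla V(U^\top x)\big].$$
The vector $\nabla_z\Gamma(Qz,y)$ is a linear combination of $Qz$ and $p(y)$, so the first term in the bracket is supported on levels at most $t$. So is the second, because $\Theta(0)=\Theta'(0)=0$. The same reasoning covers $\nabla g(x)$, since $p(y^*(x))$ is a multiple of $Qz$. This proves the claim.

**The resisting oracle.** On receiving the $t$th query $(x^t,y^t)$, choose the level-$t$ column of $U$ orthogonal to its earlier columns and to $x^1,\dots,x^t$. Choose the level-$t$ column of $Q$, if there is one, orthogonal to its earlier columns and to $p(y^1),\dots,p(y^t)$. Each choice has fewer than $N$ constraints.

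By the claim, every reply is determined when it is given and agrees with the final $f_{U,Q}$. The last column of $U$ is orthogonal to all $T$ queries, so $v_J(U^\top x^t)=0$ for every $t\le T$.

**Scaling.** Apply this construction to
$$f(x,y)=\frac{G^2}{c_0\alpha}\,f_{U,Q}\Big(\frac{\alpha x}G,\,y\Big),\tag{5}$$
with $a=37c_0\sqrt\epsilon/G$ and $J=\lfloor\alpha D/(2a^2G^2)\rfloor$. For small $c$, the hypothesis $\epsilon\le c\alpha D$ gives $J\ge1$. The hypothesis $\alpha D\le G^2$ gives $a^2J\le1$, and hence $a\le1$. The initial gap is at most $2a^2JG^2/(c_0\alpha)\le D$, so $f$ satisfies (A1)–(A3).

Suppose that one of the first $T$ queries $x$ is $\epsilon$-stationary. Its proximal point satisfies $\|\nabla g(\hat x)\|\le\sqrt\epsilon$ and $\|\hat x-x\|\le\sqrt\epsilon/(2\alpha)$. At the point $U^\top(\alpha\hat x/G)$ we then have
$$|v_J|\le\frac{\sqrt\epsilon}{2G}<a,\qquad\|\nabla\bar g\|\le\frac{c_0\sqrt\epsilon}G=\frac a{37},$$
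which contradicts Lemma E.2. Finally,
$$T=J(k+1)\ge J\,a^{-\frac{1-\nu}{1+\nu}}\ge c\,\frac{\alpha D}\epsilon\Big(\frac{G^2}\epsilon\Big)^{\frac{1-\nu}{2+2\nu}}$$
for a sufficiently small absolute constant $c$. ∎
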